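# The Depth Cost of Numerical Generality in Floating-Point Sequence Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard least squares algorithms work on inputs of almost any magnitude. We ask how deep a sequence model must be to do the same in IEEE arithmetic. For softmax Transformers without normalization, we determine the depth needed for the least squares gradient up to constant factors. With $p$-bit significands, model size $S$, and matrix entries of magnitude between $2^{-E}$ and $2^E$, it is
$$\Theta\left(1+\frac{\log(1+E/p)}{\log S}\right).$$
The upper bound reproduces the standard floating-point gradient *bit for bit*. The lower bound allows arbitrary weights and a factor-two error. Precision therefore costs only constant depth, and so does the range of the regression targets, while the cost of the range of the design matrix grows without bound. The same lower bound holds for polynomial architectures that solve least squares end to end. LayerNorm escapes both obstructions in the scalar case.

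## 1 Introduction

Least squares is a standard test of whether sequence models can carry out algorithms. Liu et al. (2025) propose two criteria for passing it. A model should reach *machine precision*, and it should have *numerical generality*, meaning that it keeps working when, for example, its inputs are rescaled. Their trained Transformers fail on both counts. They trace the loss of precision to multiplication, prove that a single softmax head cannot square its input over the reals, and turn to polynomial architectures such as BaseConv (Arora et al., 2023).

Their evidence about generality is experimental, which leaves a basic question: **over how many orders of magnitude can a model of a given size be right?**

Real arithmetic hides this question. Writing $\sigma$ for the logistic function, one head can compute $\frac4\delta(\sigma(\delta xy)-\frac12)$. As $\delta\to0$, this approximates $xy$ with vanishing relative error on any bounded range. On a computer, the subtraction destroys the small products. We therefore analyze the rounded computation itself, in three steps:

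- **We show that rounding makes sequence models piecewise homogeneous.** Outside $pS^{O(L)}$ exceptional scales, doubling the input of an $L$-layer softmax Transformer either doubles each output exactly or leaves it unchanged. A product should quadruple.
- **We match this bound with exact constructions.** In $L$ layers, softmax attention can return the correctly rounded product on $pS^{\Omega(L)}$ scales, once $L$ exceeds a constant. Only the factor with the narrower range affects the depth. In `float32`, eight single-head layers have zero error on all inputs with magnitudes in $[2^{-17},2^{17})$.
- **We compare gating with normalization.** Gating removes the obstruction for the gradient, but not for the solution. With LayerNorm, one layer can multiply or divide positive scalars to machine precision, however many scales they span.

Together, these results show that the depth gap between softmax attention and BaseConv on the gradient task is governed by dynamic range.

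## 2 Numerical generality in floating-point arithmetic

### 2.1 Problem formulation and related work

**Arithmetic.** We use a binary IEEE format with $p$ significand bits and $q$ exponent bits, including subnormals, infinities and NaN. Put $u=2^{-p}$ and $e_{\max}=2^{q-1}-1$. The operations $\oplus,\ominus,\otimes,\oslash$, square root and $\exp$ are rounded to nearest, with ties to even. We assume $p\ge24$ and $q\le p\le e_{\max}$, as in `float32` and all wider IEEE formats. For an integer $E\ge1$, let
$$\mathbb F_E=\{0\}\cup\{\text{floats }x:\ 2^{-E}\le|x|<2^E\}.$$

**Models.** Our evaluation rules follow Park et al. (2026). A *softmax Transformer* has a linear embedding with positional encodings, $L\ge1$ layers, and a linear readout. Each layer is multi-head attention followed by a ReLU MLP, both with residual connections. There is no normalization unless stated. Matrix products round each scalar product and sum from left to right. Softmax subtracts the largest logit, exponentiates, and divides by the sum.

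The weights are arbitrary floats. The *size* $S\ge2$ bounds the number of tokens, the number of heads and all widths. Our lower bounds allow any fixed attention mask. Our constructions are causal, use one-hot positions, and prepend one zero token.

**Tasks.** Both tasks come from Liu et al. (2025). In *Multiply*, each of $N$ tokens holds $(x,y)$ and must output the product. In the *explicit gradient* task, the tokens hold the rows of $(A,b)$, with $A$ of shape $N\times D$, followed by a vector $x$. The last token must output $A^\top(Ax-b)$. The standard floating-point evaluation is
$$r_i=\Big(\bigoplus_{j=1}^D A_{ij}\otimes x_j\Big)\ominus b_i,\qquad g_j=\bigoplus_{i=1}^N A_{ij}\otimes r_i.\tag{1}$$
Our bounds are stated in terms of
$$\Lambda=1+\frac{\log(1+E/p)}{\log S}.$$

**Related work.** Over the reals, Akyürek et al. (2023) approximate products with GeLU and quotients with LayerNorm, and Giannou et al. (2023) multiply by linearizing softmax. In floating point, Park et al. (2026) prove that Transformers represent all permutation-equivariant functions of sufficiently short sequences. Their theorem gives no bound on size. Hwang et al. (2025) show that rounding makes even networks with identity activations highly expressive, so lower bounds over the reals need not survive it. Chakrabarti et al. (2026) prove precision thresholds for equality testing in one layer. We know of no earlier matching bounds on depth in terms of input range.

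Santos-Escriche et al. (2026) observe that attention is homogeneous whenever scaling leaves its weights unchanged. We prove that rounding forces this at all but a few scales. The proof adapts the piece counting of Telgarsky (2016). Kornerup et al. (2012) earlier used widely separated exponents to limit what floating-point additions can compute.

### 2.2 Outline of this work

Section 3 gives the lower bounds, Section 4 matches them for softmax Transformers, and Section 5 treats LayerNorm. Formal statements and all proofs are in Appendix A.

## 3 Softmax Transformers multiply accurately on few scales

### 3.1 Rounding makes sequence models piecewise homogeneous

Fix an input, multiply some of its entries by $2^j$, and vary the integer $j$.

**Theorem 3.1** (Informal statement of Theorem A.3). *After $S^{O(L)}$ blocks of $O(p)$ consecutive scales are removed, every output has the form $c\,2^{kj}$ on each remaining interval. The possible degrees $k$ are:*

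| Architecture | Degrees |
|---|---|
| Softmax Transformer | $\{0,1\}$ |
| With BaseConv or linear attention layers | $\{0,1,2,\dots\}$ |
| With LayerNorm | $\mathbb Z$ |

Rounding commutes with doubling. Two terms of different degrees interact for only $O(p)$ scales, and elsewhere the larger absorbs the smaller. The logits do contain quadratic terms, but on most scales their exponentials are exactly $0$ or $1$.

### 3.2 Identifying a generality gap

Scale $A$ by $2^j$. When $b=0$, the gradient has degree $2$, so a softmax Transformer needs depth $\Omega(\Lambda)$ to approximate it on $2E$ scales. The three-layer BaseConv construction of Liu et al. (2025) has no such dependence on $E$.

For fixed $b$, the solution $A^+b$ has degree $-1$. An end-to-end solver therefore needs depth $\Omega(\Lambda)$ *even with a polynomial architecture*. Both bounds hold for perfectly conditioned matrices (Corollary A.4).

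## 4 Logarithmic depth closes the generality gap

### 4.1 Softmax attention can multiply bit for bit

We start with a small example. It applies iterative refinement (Wilkinson, 1963) to a residual computed in the logit. Since the target is itself a float, the iteration ends with zero error.

**Proposition 4.1** (Informal statement of Proposition A.5). *In `float32`, for $E\le26$, a single-head Transformer with $\lfloor E/3\rfloor+3$ layers returns $x\otimes y$ for all $x,y\in\mathbb F_E$.*

This depth is linear in the range. The optimal dependence is exponentially better.

**Theorem 4.2** (Informal statement of Theorem A.7). *For $E\le E'$, the optimal depth for computing $x\otimes y$ on $\mathbb F_E\times\mathbb F_{E'}$ is $\Theta(\Lambda)$, independently of $E'$.*

A multiway search first moves most of the exponent of $x$ onto $y$. We then split both factors into short pieces. Pieces of $x$ enter the logits, and pieces of $y$ enter the values, where scale does not matter. Each partial product is so short that rounding removes the softmax error completely.

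### 4.2 The gradient's cost depends only on the range of the design matrix

**Theorem 4.3** (Informal statement of Theorem A.8). *If the entries of $A$ lie in $\mathbb F_E$, the optimal depth for reproducing (1) bit for bit is $\Theta(\Lambda)$, independently of the ranges of $b$ and $x$.*

Used inside gradient descent, this model produces exactly the iterates of the standard floating-point algorithm, as long as they stay in range. The out-of-distribution experiment of Liu et al. (2025) rescales $b$ and keeps the distribution of $A$ fixed. For the gradient task, that shift requires no extra depth, whereas rescaling $A$ does.

## 5 Normalization removes the scalar obstruction

Liu et al. (2025) find that LayerNorm hurts precision during training. However, it is the only component in Theorem 3.1 that supplies negative degrees. The division construction of Akyürek et al. (2023) involves no cancellation, and applying it twice gives a product.

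**Proposition 5.1** (Informal statement of Proposition A.9). *One pre-LayerNorm layer followed by a final LayerNorm computes $xy$, or $x/y$, with relative error $O(u)$ for all positive $x,y\in\mathbb F_E$.*

The lower bounds of Section 3.2 therefore cannot extend to normalized models.

## 6 Discussion and Limitations

The two criteria of Liu et al. (2025) have different costs for softmax attention. Precision needs constant depth, while generality needs depth logarithmic in $E/p$. The wide IEEE formats of word length $w$ have $e_{\max}/p=\Theta(w^3)$. At fixed size, covering a small constant fraction of their exponent range takes depth $\Theta(\log w)$.

The tight bounds are asymptotic and their constants are large. The lower bound does not constrain realistically sized `float32` models, for which Proposition 4.1 is the relevant result. We assume the evaluation rules of Section 2.1, and fused kernels may round differently. We do not match the lower bound for end-to-end solvers. Finally, our results concern expressivity only: we ran no experiments and do not claim that training finds these weights.

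## Appendix A: Theoretical results

Appendix A.1 collects facts about rounding and A.2 proves the lower bounds. Appendix A.3 builds primitives, A.4 uses them for the upper bounds, and A.5 treats LayerNorm. All implied constants are absolute.

### A.1 Notation

Let $\Omega=2^{e_{\max}}$ and $e_{\min}=1-e_{\max}$. We ignore the sign of zero, since no model here divides by zero. The following facts are standard (see Higham, 2002), and the first four assume no overflow.

- **(F1)** Rounding is monotone and odd, and maps multiples of $2^e$ to multiples of $2^e$. In the normal range it has relative error at most $u$ and commutes with scaling by powers of two.
- **(F2)** Every float other than $z$ is at distance at least $u|z|$ from the float $z$.
- **(F3)** Subtraction of floats within a factor two of each other is exact (Sterbenz's lemma).
- **(F4)** A left-to-right sum of $n$ floats has error at most $\frac{(n-1)u}{1-(n-1)u}$ times the sum of their magnitudes.
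- **(F5)** The rounded exponential is $1$ on $[-u/4,u/4]$. Since $q\le p\le e_{\max}$, it is $0$ on $(-\infty,-2^p]$ and $\infty$ on $[2^p,\infty)$.

### A.2 Lower bounds: sequence models are piecewise homogeneous

A float-valued function on an interval of integers is a *monomial* if it is constant, or equals $c\,2^{kj}$ for a real $c\ne0$ and an integer $k\ne0$. Constants have degree $0$ and may take the *special* values $0,\pm\infty$, NaN.

A *cut* deletes a block of at most $3p$ consecutive integers. After $n$ cuts, at most $n+1$ intervals survive. When a transition between two regimes contains no integer, we cut one integer next to it.

**Lemma A.1.** *Let $f,g$ be monomials of degrees $k,k'$. For each statement below, at most two cuts make it hold on every surviving interval. The cuts depend only on the coefficients and degrees.*

1. *$f\otimes g$ is a monomial of degree $0$ or $k+k'$. Likewise, $f\oslash g$ has degree $0$ or $k-k'$, and for even $k$, $\sqrt f$ has degree $0$ or $k/2$.*
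2. *If $k=k'$, then $f\oplus g$ is special or equals one fixed monomial of degree $k$.*
3. *If $k\ne k'$, then $f\oplus g$ equals $f$ or $g$.*
4. *$\max(f,g)$ equals $f$ or $g$.*
5. *$\exp f$ is constant.*

*Proof.* A nonconstant monomial is finite, nonzero and of fixed sign. The claims are therefore immediate if an operand is special or all operands are constant.

In the remaining cases of 1 and 2, the exact result is constant or has the form $c\,2^{hj}$ with $h\ne0$. Let $\bar c$ be $c$ rounded to $p$ bits with unrestricted exponent. The rounded result is $0$ when $|c|2^{hj}\le2^{e_{\min}-p}$. When $|c|2^{hj}\ge2^{e_{\min}}$, it is $\bar c\,2^{hj}$ up to the overflow threshold and infinite beyond it. Cut the at most $p$ integers between the first two regimes, and cut at the overflow threshold.

For 3, the ratio $|f/g|$ changes monotonically, by a factor of at least two per step. It lies in $[u/4,4/u]$ for at most $2p+5$ consecutive integers. Elsewhere the larger operand absorbs the smaller, by (F2). For 4, the order of $f$ and $g$ changes at most once. For 5, cut the at most $2p+3$ integers with $u/4\le|f|\le2^p$ and use (F5). ∎

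Applying this lemma term by term to a long sum could create exponentially many intervals. The next lemma avoids that.

**Lemma A.2.** *After at most $n^2$ cuts, a left-to-right sum of $n$ monomials is a monomial on each surviving interval. Its degree is $0$ or the degree of a summand.*

*Proof.* We maintain a list of at most $i$ monomials such that, on each surviving interval, the $i$th partial sum is special or belongs to the list.

Let $f$ be the next summand. If $f$ is special, the list need not change. Otherwise, for each listed $g$, make the cuts of Lemma A.1 for $g\oplus f$. These cuts serve simultaneously for all intervals on which the partial sum is $g$. If the degrees of $g$ and $f$ agree, replace $g$ by the monomial from part 2, and otherwise keep $g$. Finally, append $f$. This preserves the invariant with at most $2i$ cuts. ∎

**Theorem A.3.** *Consider a model of depth $L$ and size $S$ whose input entries are monomials of degree $0$ or $1$ on an interval. After $S^{O(L)}$ cuts, every output is a monomial with degree in $\mathcal K$ on each surviving interval, where:*

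- *$\mathcal K=\{0,1\}$ for softmax Transformers;*
- *$\mathcal K=\mathbb Z_{\ge0}$ if layers may also be unnormalized linear attention, or BaseConv with convolutions evaluated as direct sums;*
- *$\mathcal K=\mathbb Z$ if LayerNorm, evaluated as in Appendix A.5, is also allowed.*

*Proof.* The evaluation consists of $O(L)$ stages. Each stage performs $S^{O(1)}$ scalar operations, sums or maxima on earlier results, and each sum or maximum has $O(S)$ terms. ReLU is a maximum with zero, and longer maxima are determined by pairwise comparisons.

On an interval where all earlier results are monomials, Lemmas A.1 and A.2 handle a stage with at most $K=S^{O(1)}$ cuts. If $n_s$ counts the cuts after $s$ stages, then $n_{s+1}+1\le(K+1)(n_s+1)$. This gives $S^{O(L)}$ cuts in total.

By part 5 of Lemma A.1, all softmax weights are constant on surviving intervals. The residual stream of a softmax Transformer is therefore built from the inputs by sums, ReLUs and multiplications by constants, so its degrees stay in $\{0,1\}$. BaseConv and linear attention use only sums and products, so degrees stay nonnegative. In LayerNorm, the square root is applied to a scaled sum of squares plus a constant. This has even degree, so degrees stay integral. ∎

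**Corollary A.4.** *Let $\gamma\ne0$, and let $\alpha$ be an integer outside $\mathcal K$. A given output is within a factor two of $\gamma2^{\alpha j}$ for at most $pS^{O(L)}$ integers $j$. If this accuracy holds for all $-E\le j<E$, then $L=\Omega(\Lambda)$.*

*Proof.* On a surviving interval, either the output is special or its ratio to the target changes monotonically by a factor of at least two per step. So at most three points of that interval are accurate. With $n=S^{O(L)}$ cuts, there are at most $3pn+3(n+1)$ accurate points. The last claim follows from $2E\le pS^{O(L)}$ and $L\ge1$. ∎

We use three instances, where $I$ is the $N\times D$ rectangular identity:

- For Multiply, take $x=y=2^j$, with target $4^j$.
- For the gradient, take $A=2^jI$, $b=0$ and $x=e_1$. The first coordinate of the target is $4^j$.
- For the solution, take $A=2^jI$ and $b=e_1$. The first coordinate of the target is $2^{-j}$.

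### A.3 Primitives

We call residual coordinates *registers*. One register holds $1$ at data tokens and $0$ at the prepended token. It supplies all constants, so no biases are needed and the prepended token stays zero. Each primitive below takes $O(1)$ layers, and copies of it can run in parallel. Unused sublayers have zero weights.

**Write and Clear.** Let $s$ be a left-to-right weighted sum of registers. Since rounding is odd, two hidden units give $\mathrm{ReLU}(s)$ and $\mathrm{ReLU}(-s)$. An MLP can thus add $s$ or $\mathrm{ReLU}(s)$ to a register, exactly if that register is zero. Adding a register's own negative clears it, so registers can be reused.

**Test.** Let $a\ge0$ be a float and $\tau\ge1$ a power of two. Then $s=\mathrm{ReLU}(\tau\ominus a)/\tau$ is $0$ if $a\ge\tau$, and at least $u$ otherwise. So $\mathrm{ReLU}(1\ominus s/u)$ is exactly the bit $[a\ge\tau]$. Boolean operations on bits are also exact.

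**Select.** For a bit $\beta$ and a float $0\le r\le\Omega$, we have $\beta r=\mathrm{ReLU}(r\ominus\Omega(1-\beta))$.

**Gate.** Let $r_1,\dots,r_5$ be registers scaled by signed powers of two, or zero, and put
$$\ell=(r_1\otimes r_2)\oplus r_3\oplus r_4.$$
Suppose this expression has magnitude at most $\Omega/8$, even when $r_2$ is read from another token. Then one head writes $\hat\sigma(\ell)\otimes r_5$, where $\hat\sigma(\ell)$ is the computed softmax weight of $\ell$ against $0$.

To see this, use query $(r_1,r_3,r_4)$, key $(r_2,1,1)$ and value $r_5$. Append one-hot positions to the key, and append query coordinates that add $-\Omega/2$ for every other data token. The zero token has logit $0$ and value $0$. All other data tokens receive weight exactly $0$, by (F5).

With $e$ the rounded value of $\exp(-|\ell|)$, the weight $\hat\sigma(\ell)$ is $1\oslash(1\oplus e)$ or $e\oslash(1\oplus e)$. It equals $1$ for $\ell\ge2^p$ and $0$ for $\ell\le-2^p$, and $\hat\sigma(0)=1/2$. For $|\ell|\le1/4$, the three roundings and Taylor's theorem give
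$$|\hat\sigma(\ell)-\sigma(\ell)|\le3.1u\,\sigma(\ell),\qquad\left|\sigma(\ell)-\tfrac12-\tfrac\ell4\right|\le\frac{|\ell|^3}{48}.\tag{2}$$

### A.4 Upper bounds: softmax attention is exact at optimal depth

#### A.4.1 A small construction in float32

**Proposition A.5.** *In `float32`, let $1\le E\le26$. A single-head softmax Transformer of size $N+O(1)$ and depth $n=\lfloor E/3\rfloor+3$ outputs $x\otimes y$ at every data token, for all inputs in $\mathbb F_E$.*

*Proof.* Let $t=x\otimes y$ and $\delta=2^{-8}$. We maintain a register $z$ with $|t-z|\le\rho$. Initially $z=0$ and $\rho=2^{2E}$, and each layer divides $\rho$ by $2^{12}$.

In each layer, Gate writes $\hat\sigma(\ell)$ to a scratch register, where
$$\ell=\big((\delta x/\rho)\otimes y\big)\ominus(\delta z/\rho).$$
The MLP clears the scratch register and adds $d=(4\rho/\delta)(\hat\sigma(\ell)-\frac12)$ to $z$. It computes $d$ exactly, by (F3).

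We first check the ranges. Every $\rho$ used lies in $[2^{-2E-24},2^{2E}]$. Nonzero products in the logits therefore have magnitudes in $[2^{-4E-8},2^{4E+16}]$, so they are normal. Unmasked logits have magnitude at most $2^{4E+18}\le\Omega/8$. Each $\hat\sigma(\ell)$ is a multiple of $2^{-25}$, so by (F1), $\delta z/\rho$ is a multiple of $2^{-11}$ and does not underflow.

Thus $\ell$ is the rounding of $\delta(t-z)/\rho$, and $|\ell|\le\delta$. By (2),
$$|d-(t-z)|\le\rho\left(u+\frac{\delta^2}{12}+\frac{6.4u}{\delta}\right)<2^{-13}\rho.$$
Since $t$ is a float, rounding moves $z+d$ by at most its distance to $t$. Hence $|(z\oplus d)-t|\le2^{-12}\rho$, which restores the invariant.

After $n$ layers the error is below $2^{-2E-24}$. If $t\ne0$, this is below $u|t|$, so $z=t$ by (F2). If $t=0$, every $\ell$ and $d$ is zero. ∎

#### A.4.2 One factor can have any scale

The next lemma uses splitting in the style of Dekker (1971), Rump et al. (2008) and Ozaki et al. (2012), and a variant of the successor formula of Rump et al. (2009).

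**Lemma A.6.** *Let $G\ge1$ be an integer with $2G+4p\le e_{\max}$. With one head, $O(1)$ layers and $O(1)$ extra registers, a softmax Transformer computes $t=m\otimes v$ for all floats with $1\le m<2^p$, $v\ge2^{-G}$ and $mv<2^G$.*

*Proof.* Put $k=\lfloor(p-9)/3\rfloor$, so that $k\ge5$ and $8(k-1)\ge p$. All nonzero products below have magnitudes between $2^{-G-3p}$ and $\Omega$, so they are normal.

*Step 1: split $v$.* Starting from $r=v$, repeat eight times:
$$C=2^{p-k}r,\qquad v_l=(C\oplus r)\ominus C,\qquad r\leftarrow r\ominus v_l.$$
Suppose $2^e\le|r|<2^{e+1}$, and let $\gamma=2^{e-k+1}$. Both $C$ and $C\oplus r$ are multiples of $\gamma$. The addition has error at most $\gamma$, and the subtraction of $C$ is exact by (F3). So $v_l/\gamma$ is an integer of magnitude at most $2^k$, and $|r-v_l|\le2^{1-k}|r|$.

By (F1), $r-v_l$ is a multiple of the last-place unit of $r$, so it is a float. Every remainder is also a multiple of the last-place unit of $v$, which exceeds $2^{-p}v$. The eighth remainder is therefore zero. We obtain
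$$v=\sum_{l=1}^8v_l,\qquad\sum_l|v_l|\le2v.$$

*Step 2: split $m$.* Put $e_i=p-ik$ for $i=1,2,\dots$, stopping at the first $i$ with $e_i\le1-p$. There are at most 16 indices. Starting from $r=m$, compute
$$C_i=3\cdot2^{e_i+p-2},\qquad m_i=(C_i\oplus r)\ominus C_i,\qquad r\leftarrow r\ominus m_i.$$
Inductively, $|r|\le2^{e_i+k}$ before step $i$. So $C_i+r$ lies in $[2^{e_i+p-1},2^{e_i+p}]$, where the floats are exactly the multiples of $2^{e_i}$. Thus $m_i=\xi_i2^{e_i}$ is a nearest such multiple to $r$, with $|\xi_i|\le2^k$. The new remainder is exact and has magnitude at most $2^{e_i-1}$.

Since $m$ is a multiple of $2^{1-p}$, the last remainder is zero. The first nonzero piece is at most $2m$, and its index satisfies $2^{e_i-1}\le m$. The later pieces have total magnitude at most $2m$. Hence
$$m=\sum_im_i,\qquad\sum_i|m_i|\le4m.$$

*Step 3: multiply the pieces exactly.* Apply Gate with logit $\ell=2^{-2k}\xi_i$ and value $v_l$. By (2), its output $o$ is within $3u|v_l|$ of $\sigma(\ell)v_l$. The number $g=2^{2k+2}(o\ominus v_l/2)$ is computed exactly, by (F3). For $v_l\ne0$, (2) and $3k\le p-9$ give
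$$|g-\xi_iv_l|\le2^{-k}\left(\tfrac1{12}+12\cdot2^{3k-p}\right)|v_l|<2^{-k-3}|v_l|.$$

Let $C=2^{p-k-1}v_l$. Then $C+\xi_iv_l$ is $v_l$ times an integer in $[2^{p-k-2},2^{p-k}]$. By Step 1, it is a float. By (F2), every other float is at least $2^{-k-2}|v_l|$ away from it. Therefore
$$(C\oplus g)\ominus C=\xi_iv_l.$$
This also holds when $v_l=0$. Scaling by $2^{e_i}$ gives $m_iv_l$ exactly.

*Step 4: add.* There are at most 128 partial products, of total magnitude at most $8mv$. By (F4), their computed sum $s$ satisfies $|s-mv|\le2^{10}u\,mv$. Then $z=s\otimes(1-2^{11}u)$ lies in $[(1-2^{12}u)t,\ t]$. By (F2), $t$ is at most $2^{13}$ floats above $z$.

*Step 5: correct the last bits.* Put $K=2^{G+2p+1}$, and apply Gate with value $1$ and logit
$$\ell=\big((Km)\otimes v\big)\ominus Kz\ominus2^p.$$
Unmasked logits have magnitude at most $2^{2G+3p+2}\le\Omega/8$. If $z=t$, then $\ell=-2^p$. If $z<t$, then $t-z\ge ut\ge2^{-G-p}$, so $\ell\ge2^p$. The output is exactly the bit $\beta=[z<t]$.

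Using Select, replace $z$ by $z\oplus\beta\,((5u/4)\otimes z)$. For $z\in[2^e,2^{e+1})$, the gap above $z$ is $2u\,2^e$. When $\beta=1$, the increment is between $5/8$ and $5/4$ of this gap, so $z$ moves to the next float. After $2^{13}$ repetitions, $z=t$. ∎

#### A.4.3 Multiply

**Theorem A.7.** *Let $2(E+E')+4p\le e_{\max}$, and let $B\ge2$ be an integer. A single-head softmax Transformer of size $O(N+B)$ and depth*
$$O\left(1+\frac{\log(1+E/p)}{\log B}\right)$$
*outputs $x\otimes y$ at every data token, for all $x\in\mathbb F_E$ and $y\in\mathbb F_{E'}$. If $E\le E'$ and $S\ge C_0N$, for an absolute constant $C_0$, the optimal depth at size $S$ is $\Theta(\Lambda)$.*

*Proof.* Apply Test with threshold $1$ to $2^E\mathrm{ReLU}(\pm x)$ and $2^{E'}\mathrm{ReLU}(\pm y)$. This gives bits recording the signs and zeros. Let $\bar x=|x|$ if $x\ne0$ and $\bar x=1$ otherwise, and define $\bar y$ likewise. Set
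$$m=2^E\bar x\in[1,2^{2E}),\qquad v=2^{-E}\bar y.$$

Let $R=\lceil\log_B\lceil2E/p\rceil\rceil$. We run rounds $s=R-1,\dots,0$, and round $s$ starts with $1\le m<2^{pB^{s+1}}$. In parallel, test $m$ against every threshold $\tau_h=2^{hpB^s}$ with $0\le h<B$ and $\tau_h<2^{2E}$. Differences of consecutive test bits give a one-hot vector $\beta$ marking the largest $\tau_h\le m$. Using Select, replace
$$m\leftarrow\sum_h(\beta_hm)/\tau_h,\qquad v\leftarrow\sum_h(\beta_hv)\,\tau_h.$$
Each sum has one nonzero term, so it is exact. The round preserves $mv$ and ends with $1\le m<2^{pB^s}$. It uses $O(1)$ layers and $O(B)$ reusable registers and hidden units.

After the last round, Lemma A.6 applies with $G=E+E'$ and returns $m\otimes v=\bar x\otimes\bar y$. Two Selects restore the sign or return zero.

For the last claim, take $B=\Theta(S)$ and use the first instance of Corollary A.4. ∎

#### A.4.4 The explicit gradient

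**Theorem A.8.** *Suppose that $S\ge C_0(ND)^2$, for an absolute constant $C_0$, and that*
$$4E+2E'+6p+2\lceil\log_2(N+D)\rceil\le e_{\max}.$$
*Consider softmax Transformers of size $S$ that output (1) whenever $A$ has entries in $\mathbb F_E$ and $b,x$ have entries in $\mathbb F_{E'}$. Their least depth is $\Theta(\Lambda)$. The lower bound holds even if a factor-two error is allowed.*

*Proof.* The lower bound is the second instance of Corollary A.4.

For the upper bound, first copy all inputs into work registers of the last token, using one head per input token. In head $h$, the last token gives logit $2^p$ to token $h$, and all other logits between data tokens are $-2^p$. One-hot positions realize this table. The copies are exact, and all other tokens attend to the zero token. Those tokens then run the rest of the construction on zero inputs.

Run $ND$ copies of Theorem A.7 in parallel, with $B=\lfloor\sqrt S\rfloor$, to obtain every $A_{ij}\otimes x_j$. Place these registers in the order of (1), and use Write to form each $r_i$.

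Each $r_i$ is a multiple of $2^{-E-E'-p}$, by (F1). Also $|r_i|\le2(D+1)2^{E+E'}$, because $|a\oplus c|\le|a|+2|c|$. So $r_i\in\mathbb F_{E''}$ with
$$E''=E+E'+p+\lceil\log_2(N+D)\rceil.$$
By hypothesis, $2(E+E'')+4p\le e_{\max}$. Theorem A.7 therefore gives every $A_{ij}\otimes r_i$, and Write forms each $g_j$ without overflow.

In both rounds of products, the first factor lies in $\mathbb F_E$. The depth is thus $O(\Lambda)$, and the size is $O(NDB)\le S$. ∎

### A.5 LayerNorm multiplies and divides across scales

We evaluate LayerNorm by subtracting the computed mean, then dividing by the square root of the computed mean square plus $\epsilon$, where $0<\epsilon\le1$. Sums run from left to right, and the gain is $1$.

**Proposition A.9.** *Let $10E+5p\le e_{\max}$. For each of the targets $xy$ and $x/y$, there is a one-layer pre-LayerNorm Transformer, with embedding width $8$ and a final LayerNorm, whose relative error is $O(u)$ for all positive $x,y\in\mathbb F_E$.*

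*Proof.* Set the attention weights to zero. Let $\alpha=2^{2E+p}$, and embed the input as
$$(\alpha y,-\alpha y,\ x,-x,\ 1,-1,\ 0,0).$$
The computed mean is exactly zero. The variance is a sum of nonnegative terms, and $\alpha y\ge2^p\max(x,1)$. So LayerNorm divides by $(\alpha y/2)(1+O(u))$. With a zero MLP, reading out $\alpha/2$ times the third normalized coordinate gives $(x/y)(1+O(u))$.

For the product, one hidden unit reads the fifth normalized coordinate, with output weights $\pm\alpha^3/2$. It writes $(w,-w)$ into the last two coordinates, where $w=(\alpha^2/y)(1+O(u))$. The mean is again exactly zero. Since $\alpha^2/y\ge2^p\alpha y$, the final LayerNorm divides by $(w/2)(1+O(u))$. Reading out $\alpha^2/2$ times the third coordinate gives $xy(1+O(u))$.

All nonzero intermediate values have magnitudes between $2^{-6E-3p}$ and $2^{10E+5p}$, so they are normal. ∎
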